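\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[{#1}\right]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MG}{\text{M/G/}c}
\newcommand{\MD}{\text{M/D/}c}

\begin{document}

\title{Determinacy Minimizes Mean Delay and In-Order Age of Information in the FCFS M/G/$c$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic service minimizes the mean packet delay in a single server first come first serve (FCFS) queue. With several servers this can fail for bursty traffic, and whether it holds for Poisson traffic is an old question. We show that it does. In every stable FCFS M/G/$c$ queue, the number of packets in the system is at least as large, in the increasing convex order, as in the M/D/$c$ queue with the same generation and service rates. Deterministic service therefore minimizes every integer moment of the delay. It is also the only minimizer of the mean delay.
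We use this result to locate where age of information and delay part ways. If packets are handed to the destination in their order of generation, deterministic service minimizes the average age and the per-packet peak age, for every $c$ and every stable load. If packets are handed over as soon as they are served, and $c \geq 2$, then every bounded, non-deterministic service time with the same mean gives a strictly smaller average age, once the load is low enough.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Status updates are often handled by several servers at once. A monitoring application may spread sensor readings over a pool of processors, and a vehicle may report its position over parallel links. The designer of such a system can influence the service time distribution, for instance by choosing between fixed and variable packet lengths. Two latency metrics bear on this choice. Packet delay is the time that a packet spends in the system. Age of information (AoI) is the time since the generation of the freshest packet available at the destination~\cite{kaul, survey}.

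Talak, Karaman, and Modiano~\cite{tkm} asked whether \emph{determinacy} minimizes age when the generation and service rates are held fixed. For the first come first serve (FCFS) M/G/1 queue, they showed that deterministic service minimizes peak age, and suggested that it may fail to minimize average age at low load. For the infinite server queue, they showed that it \emph{maximizes} average age. Related comparisons for one server were obtained in~\cite{inoue}, and the tension between age and delay was pursued in~\cite{tm}. Age with finitely many parallel servers has been analyzed for exponential service~\cite{kam}, and optimized over the scheduling policy~\cite{bedewy}.

Between one server and infinitely many lies the FCFS M/G/$c$ queue. Here the effect of determinacy has been unknown even for packet delay. With one server, the waiting time is a convex function of the service times, and Jensen's inequality shows that deterministic service is best~\cite{ms}. With $c \geq 2$ this convexity is lost. If three packets arrive together at two idle servers, the third waits for the \emph{shorter} of two service times, so it gains from variability. Wolff~\cite{wolff} and Ross~\cite{ross} gave multi-server queues in which more variable service reduces delay.

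For Poisson arrivals, deterministic service has nevertheless been expected to be optimal. The light and heavy traffic limits~\cite{burman, koll} agree with this, and~\cite{daley} surveys bounds and open questions for multi-server queues. Gupta, Harchol-Balter, Dai, and Zwart~\cite{ghdz} conjectured the exact range of the mean waiting time, given two moments of the service time. When the offered load is below $c-1$, the lower end of their range is the M/D/$c$ value. Gupta and Osogami~\cite{go} obtained extremal results of this kind in light traffic. To our knowledge, the M/D/$c$ lower bound at a general load has not been proved for any $c \geq 2$.

In this work, we prove it for every $c$, every stable load, and every service time distribution with finite mean. The comparison holds for all nondecreasing convex functions of the number of packets in the system. For the mean delay it is strict, unless service is deterministic.

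The proof replaces the queue by a sequence of infinite server stages, each with fresh service times. We show that this can only reduce congestion. We then remove the stages one at a time, and each removal produces one step of the classical recursion for the M/D/$c$ queue. The stages were suggested by Reed's representation of a many server queue in terms of an infinite server queue~\cite{reed}. We also use two standard tools, the rearrangement inequality for supermodular functions~\cite{lorentz, ms} and the perturbation formula for Poisson processes~\cite{lp}. The new ingredient is a monotonicity property of the stages, which lets both tools apply.

We then turn to age. If packets are delivered in order, deterministic service minimizes average age and per-packet peak age for every $c$. This includes the single server case left open in~\cite{tkm}. If packets may overtake each other, and $c \geq 2$, deterministic service is beaten at sufficiently low load by any other bounded service time with the same mean. Thus two FCFS servers are enough for age and mean delay to require different service time distributions.

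Section~\ref{sec:model} describes the model and the facts that we use. Packet delay is treated in Section~\ref{sec:delay}, and age under in-order and direct delivery in Sections~\ref{sec:inorder} and~\ref{sec:direct}. Section~\ref{sec:conclusion} concludes.

\section{Packet Delay and Age of Information}
\label{sec:model}
Packets are generated at the times $t_i$ of a Poisson process of rate $\lambda$, and we set $X_i = t_i - t_{i-1}$. They join one FCFS queue with an unlimited buffer and $c$ identical servers. The service times $S_i \geq 0$ are i.i.d. copies of $S$, independent of the generation times, with $\EX{S} = 1/\mu \in (0,\infty)$. We assume
\begin{equation}\nonumber
\rho = \lambda/\mu < c,
\end{equation}
and consider the queue in steady state~\cite{kw, loynes}. Packet $i$ waits for a time $W_i$, starts service at $b_i = t_i + W_i$, and completes it at $d_i = b_i + S_i$. Its delay is $W_i + S_i$.

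Let $W$ be the stationary waiting time, $N$ the stationary number of packets waiting or in service, and $Q = (N-c)^{+}$ the number waiting. We write $W_{\text{D}}$, $N_{\text{D}}$, and $Q_{\text{D}}$ for these variables in the M/D/$c$ queue, where $S = 1/\mu$.

We use three classical facts.

\textbf{Monotonicity:} Let $\mathbf{w}_i$ be the vector of server workloads seen by packet $i$, so that $W_i$ is its smallest entry. To obtain $\mathbf{w}_{i+1}$, add $S_i$ to the smallest entry, subtract $X_{i+1}$ from every entry, take positive parts, and sort~\cite{kw}. This recursion is monotone. Hence $b_i$ depends on the service times only through $S_j$ with $j < i$, and is nondecreasing in each of them. Also, $W_i$ is nonincreasing in each $X_j$. Deleting all packets generated before some time can only make the others start earlier.

\textbf{Distributional Little's law:} $Q$ is distributed as a Poisson variable with random mean $\lambda W$~\cite{hn}. In particular, $\pr{Q = 0} = \EX{e^{-\lambda W}}$ and
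\begin{equation}\label{eq:little}
\EX{Q(Q-1)\cdots(Q-k+1)} = \lambda^{k}\,\EX{W^{k}}.
\end{equation}

\textbf{The M/D/$c$ recursion:} Observed every $1/\mu$ time units, the number of packets in the M/D/$c$ queue follows~\cite{crommelin}
\begin{equation}\label{eq:crommelin}
N_{k+1} = (N_k - c)^{+} + P_{k+1},
\end{equation}
where the $P_k$ are i.i.d. Poisson with mean $\rho$. We always take $N_0 = 0$. With $\Sigma_j = P_1 + \cdots + P_j$, the variable $N_{k+1}$ has the law of $P_{k+1} + \max_{0 \leq j \leq k}(\Sigma_j - jc)$. It is therefore stochastically increasing in $\rho$ and in $k$, and it increases to $N_{\text{D}}$ as $k \rightarrow \infty$. Spitzer's identity~\cite{spitzer} gives
\begin{align}
\EX{Q_{\text{D}}} &= \sum_{j \geq 1} \frac{1}{j}\,\EX{(\Sigma_j - jc)^{+}}, \label{eq:sp1} \\
\pr{Q_{\text{D}} = 0} &= \exp\Big\{ -\sum_{j \geq 1} \frac{1}{j}\,\pr{\Sigma_j > jc} \Big\} > 0. \label{eq:sp2}
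\end{align}

To define age, let $t'_i$ be the time at which packet $i$ is handed to the destination. Under \emph{direct delivery}, which is the model of~\cite{tkm}, $t'_i = d_i$. Under \emph{in-order delivery}, $t'_i = \max_{j \leq i} d_j$. The latter applies when the transport protocol resequences packets, or when each update is encoded relative to the previous one. The two coincide if $c = 1$ or if service is deterministic.

The age at time $t$ is $A(t) = t - \max\{t_i : t'_i \leq t\}$, and the average age $A^{\text{ave}}$ is its steady state mean. Put
\begin{equation}\nonumber
Y_i = \min_{l \geq i} t'_l - t_i.
\end{equation}
Note that $A(t)$ is the length of the set of times $s \leq t$ such that no packet generated after $s$ has been delivered by $t$. A time $s \in [t_{i-1}, t_i)$ belongs to this set exactly when $s \leq t < t_i + Y_i$. Packet $i$ thus accounts for an area $X_i^2/2 + X_i Y_i$ under the age curve. As in~\cite{kaul, tkm}, this yields
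\begin{equation}\label{eq:ave}
A^{\text{ave}} = \frac{1}{\lambda} + \lambda\,\EX{X_i Y_i}.
\end{equation}
Under in-order delivery we also consider the per-packet peak age $A^{\text{p}} = \EX{t'_i - t_{i-1}}$, as in~\cite{hm}. Every packet contributes one peak, even if several packets are released together. Expectations may be infinite throughout.

\section{Packet Delay}
\label{sec:delay}
The following is our main result.
\begin{framed}
\begin{theorem}
\label{thm:main}
For the FCFS M/G/$c$ queue with $\lambda < c\mu$,
\begin{equation}\label{eq:icx}
\EX{f(N_{\text{D}})} \leq \EX{f(N)}
\end{equation}
for every nondecreasing convex $f$ on $\{0,1,2,\ldots\}$. For every integer $k \geq 1$,
\begin{align}
\EX{W_{\text{D}}^{k}} &\leq \EX{W^{k}}, \nonumber \\
\EX{(W_{\text{D}} + 1/\mu)^{k}} &\leq \EX{(W+S)^{k}}, \nonumber
\end{align}
where $S$ is independent of $W$. Moreover, $\EX{W} = \EX{W_{\text{D}}}$ only if $S = 1/\mu$ almost surely.
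\end{theorem}
\end{framed}

Every nondecreasing convex $f$ is the sum of $f(0)$ and a nonnegative combination of the functions $(x-r)^{+}$, $r = 0, 1, \ldots$. We therefore fix $f(x) = (x-r)^{+}$. In the next three subsections we also assume that $S \leq L$, and study the queue at a fixed time $T$, when it is started empty at time $0$. These restrictions are removed in Section~\ref{sec:finish}.

\subsection{Stages with Fresh Service Times}
We describe a list of $m$ times $x_1, \ldots, x_m \geq 0$ by its counting function $v \mapsto \#\{i : x_i \leq v\}$ on $[0,\infty)$, and call $m$ its size. Let $e_u$ be the counting function of the single time $u$. For two counting functions of equal size, $\tilde{\cB} \leq \cB$ means that the $i$th smallest point of $\tilde{\cB}$ is no earlier than that of $\cB$, for every $i$. We write $\cB \oplus S$ for the random counting function obtained by adding a fresh, independent copy of $S$ to each point of $\cB$.

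Let $\cA$, $\cB$, and $\cD$ count the generations, service starts, and completions of the packets generated in $[0,T]$. The number in service is $\cB - \cD = \min(\cA - \cD, c)$, and so
\begin{equation}\label{eq:fixed}
\cB = \min(\cA, \cD + c).
\end{equation}

Now let $\cA$ and $\cD$ be \emph{arbitrary} counting functions of the same size $m$, with the points of $\cA$ in $[0,T]$. A \emph{stage} computes start times from $\cD$ by~\eqref{eq:fixed}, and adds fresh service times to obtain new completion times. It does not check that the new service intervals fit on $c$ servers. Define
\begin{align}
\Phi_0(\cA, \cD) &= f\big(\cA(T) - \cD(T)\big), \nonumber \\
\Phi_{n+1}(\cA, \cD) &= \EX{\Phi_n\big(\cA, \min(\cA, \cD + c) \oplus S\big)}. \label{eq:Phi}
\end{align}
Thus $\Phi_n$ is the expected cost at time $T$ after $n$ stages. Since $\cA(T) = m$, we have $0 \leq \Phi_n \leq m$.

For $\cC$ of size $m-1$ and $0 \leq u \leq u'$, the cost of postponing one completion from $u$ to $u'$ is
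\begin{equation}\nonumber
\Delta_n^{u,u'}(\cA, \cC) = \Phi_n(\cA, \cC + e_{u'}) - \Phi_n(\cA, \cC + e_{u}).
\end{equation}

\begin{framed}
\begin{lemma}
\label{lem:stages}
Let $T \geq nL$.
\begin{enumerate}
\item If $\tilde{\cD} \leq \cD$ have equal size, then $\Phi_n(\cA, \tilde{\cD}) \geq \Phi_n(\cA, \cD)$.
\item If $\tilde{\cA} - \cA$ and $\tilde{\cD} - \cD$ equal the same constant on $[T - nL, T]$, then $\Phi_n(\tilde{\cA}, \tilde{\cD}) = \Phi_n(\cA, \cD)$.
\item Let $\tilde{\cA} \leq \cA$ have size $m$, with $\tilde{\cA} = \cA$ on $[u, \infty)$, and let $\tilde{\cC} \leq \cC$ have size $m-1$. Then, for all $u' \geq u$,
\begin{equation}\nonumber
\Delta_n^{u,u'}(\tilde{\cA}, \tilde{\cC}) \geq \Delta_n^{u,u'}(\cA, \cC).
\end{equation}
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:stages}.
\end{IEEEproof}
Part 3 is the property on which the proof rests. Postponing a completion postpones a start in the next stage only if some packet is waiting. This is more likely when the other completions are later. It is also more likely, in subsequent stages, when past packets were generated more recently.

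\subsection{Arbitrary Generation Times}
In the real queue, a long service time delays both its own completion and the starts of later packets. Fresh service times remove this dependence. We show that the cost can only fall as a result.
\begin{framed}
\begin{lemma}
\label{lem:decouple}
Fix generation times $t_1 \leq \cdots \leq t_m$ in $[0,T]$, with counting function $\cA$. Let $N(T)$ be the number of packets at time $T$ in the initially empty FCFS queue with $c$ servers. If $T \geq nL$, then
\begin{equation}\nonumber
\EX{f(N(T))} \geq \EX{\Phi_n(\cA, \cA \oplus S)}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $\cB$ and $\cD$ count the true starts $b_i$ and completions $b_i + S_i$. We first show that, for $k < n$,
\begin{equation}\label{eq:decouple}
\EX{\Phi_k(\cA, \cD)} \geq \EX{\Phi_k(\cA, \cB \oplus S)}.
\end{equation}
Let $S'_1, \ldots, S'_m$ be fresh service times. Let $\cD_j$ have the points $b_i + S_i$ for $i \leq j$, and $b_i + S'_i$ for $i > j$. The $b_i$ are always computed from $S_1, \ldots, S_m$. Then $\cD_m = \cD$ and $\cD_0 = \cB \oplus S$.

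Fix $j$, and condition on all variables other than $S_j$ and $S'_j$. This fixes $b_1, \ldots, b_j$. Let $\cC_y$ count the $m-1$ points of $\cD_j$ with index $i \neq j$, when $S_j = y$. Later starts are nondecreasing in $S_j$, so $\cC_{y'} \leq \cC_y$ for $y' \geq y$. Put
\begin{equation}\nonumber
h(s, y) = \Phi_k(\cA, \cC_y + e_{b_j + s}).
\end{equation}
By part 3 of Lemma~\ref{lem:stages}, with $\tilde{\cA} = \cA$,
\begin{equation}\nonumber
h(s', s') - h(s, s') - h(s', s) + h(s, s) \geq 0
\end{equation}
for $s' \geq s$, and by symmetry for all $s$ and $s'$. Substitute $s = S_j$ and $s' = S'_j$, and take expectations. This gives
\begin{equation}\nonumber
\EX{h(S_j, S_j)} \geq \EX{h(S'_j, S_j)}.
\end{equation}
Hence $\EX{\Phi_k(\cA, \cD_j)} \geq \EX{\Phi_k(\cA, \cD_{j-1})}$ for each $j$, which proves~\eqref{eq:decouple}.

By~\eqref{eq:fixed} and~\eqref{eq:Phi}, the right side of~\eqref{eq:decouple} is $\EX{\Phi_{k+1}(\cA, \cD)}$. Therefore
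\begin{equation}\nonumber
\EX{f(N(T))} = \EX{\Phi_0(\cA, \cD)} \geq \EX{\Phi_n(\cA, \cD)}.
\end{equation}
Finally $b_i + S_i \geq t_i + S_i$, and part 1 of Lemma~\ref{lem:stages} gives the result.
\end{IEEEproof}

\subsection{Poisson Generation}
We now remove the stages one at a time. Regard a finite list $\eta$ of pairs $(t, d) \in [0,T] \times [0,\infty)$ as a set of packets with generation times $t$ and completion times $d$. Write $\Phi_n(\eta)$ for $\Phi_n$ evaluated at the two counting functions. We call the pair $(0, T+1)$ a \emph{permanent packet}, since it is present throughout $[0,T]$.

Let the $t_i$ be the points of the Poisson process in $[0,T]$. For an integer $M \geq 0$, define:
\begin{itemize}
\item $U_n(M) = \EX{\Phi_n(\eta)}$, where $\eta$ consists of $M$ permanent packets and the pairs $(t_i, t_i + S_i)$;
\item $Z_n(M) = \EX{\Phi_n(\eta)}$, where $\eta$ consists of $M$ permanent packets and the pairs $(t_i, t_i)$.
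\end{itemize}
Clearly $Z_0(M) = f(M)$.

The pairs $(t_i, t_i + S_i)$ form an M/G/$\infty$ queue. After time $L$, its occupancy is Poisson with mean $\rho$, whatever the service time distribution. The next lemma says that the cost can only fall if this occupancy is replaced by an independent Poisson variable that is frozen in time.
\begin{framed}
\begin{lemma}
\label{lem:freeze}
Let $T \geq (n+1)L$, and let $P$ be Poisson with mean $\rho = \lambda\EX{S}$. For every $M \geq 0$,
\begin{align}
Z_{n+1}(M) &= U_n\big((M-c)^{+}\big), \label{eq:step} \\
U_n(M) &\geq \EX{Z_n(M + P)}. \label{eq:freeze}
\end{align}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $\cA_0$ count the Poisson points. In the definition of $Z_{n+1}(M)$ we have $\cA = M + \cA_0$ and $\cD = \cA_0$ on $[0,T]$. On this interval,
\begin{equation}\nonumber
\min(\cA, \cD + c) = \min(M, c) + \cA_0.
\end{equation}
The first stage thus has $\min(M,c)$ starts at time $0$, one start at each $t_i$, and $(M-c)^{+}$ starts after $T$. The starts at time $0$ complete by $L \leq T - nL$. By part 2 of Lemma~\ref{lem:stages}, we may delete these completions together with $\min(M,c)$ of the generations at time $0$. We may also move to $T+1$ the completions that come from starts after $T$. This proves~\eqref{eq:step}.

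For~\eqref{eq:freeze} we interpolate between two Poisson processes of pairs. Let $\nu_1$ be the intensity measure of the pairs $(t_i, t_i + S_i)$. Let $\nu_0$ be that of the pairs $(t_i, t_i)$, plus an atom of mass $\rho$ at $(0, T+1)$. Let $\eta_\theta$ consist of $M$ permanent packets and a Poisson process with intensity $\nu_\theta = \theta\nu_1 + (1-\theta)\nu_0$. Then $\varphi(\theta) = \EX{\Phi_n(\eta_\theta)}$ satisfies
\begin{equation}\nonumber
\varphi(1) = U_n(M), \qquad \varphi(0) = \EX{Z_n(M+P)}.
\end{equation}

Let $\psi(t,u)$ be the value of $\Phi_n$ when the pair $(t,u)$ is added to $\eta_\theta$. The perturbation formula~\cite[Ch.~19]{lp} states that
\begin{equation}\nonumber
\varphi'(\theta) = \int \EX{\psi(t,u) - \Phi_n(\eta_\theta)}\,(\nu_1 - \nu_0)(dt, du).
\end{equation}
Here it follows by expanding $\varphi$ over the number of Poisson points and differentiating term by term. This is valid because the measures are finite and $\Phi_n$ is at most the number of pairs. Thus
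\begin{multline}\label{eq:deriv}
\varphi'(\theta) = \lambda\int_0^T \EX{\psi(t, t+S) - \psi(t,t)}dt \\
- \rho\,\EX{\psi(0, T+1) - \Phi_n(\eta_\theta)},
\end{multline}
with $S$ independent of $\eta_\theta$.

Fix $\eta_\theta$, and put $g(u) = \psi(0,u)$. We have $e_t \leq e_0$, with equality on $[t, \infty)$. Part 3 of Lemma~\ref{lem:stages} therefore gives
\begin{equation}\label{eq:key}
\psi(t, t+s) - \psi(t,t) \geq g(t+s) - g(t)
\end{equation}
for all $s \geq 0$. By part 2, $g(u) = \Phi_n(\eta_\theta)$ for $u \leq L$, and $g(u) = \psi(0, T+1)$ for $u > T$. Hence, for $s \leq L$,
\begin{multline}\nonumber
\int_0^T \big(g(t+s) - g(t)\big)dt = \int_T^{T+s} g(t)dt - \int_0^s g(t)dt \\
= s\,\big(\psi(0, T+1) - \Phi_n(\eta_\theta)\big).
\end{multline}
Set $s = S$ and recall that $\lambda\EX{S} = \rho$. Replacing the integrand in~\eqref{eq:deriv} by the right side of~\eqref{eq:key} makes the two terms cancel. So $\varphi'(\theta) \geq 0$, and~\eqref{eq:freeze} follows.
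\end{IEEEproof}

\subsection{M/G/$c$ Queue}
\label{sec:finish}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $S$ now be arbitrary. Fix $n$, $L$, and $T \geq (n+1)L$. In the stationary queue, delete the packets generated before time $0$, and replace each $S_i$ by $\min(S_i, L)$. By monotonicity, this can only reduce the number of packets present at time $T$. We apply the lemmas to the truncated service times, whose load is $\rho_L = \lambda\EX{\min(S,L)}$.

Averaging Lemma~\ref{lem:decouple} over the generation times, and using~\eqref{eq:step}, we get
\begin{equation}\nonumber
\EX{f(N)} \geq U_n(0) = Z_{n+1}(0).
\end{equation}
By Lemma~\ref{lem:freeze}, for $0 \leq k \leq n$,
\begin{equation}\nonumber
Z_{k+1}(M) \geq \EX{Z_k\big((M-c)^{+} + P\big)}.
\end{equation}
The right side is one step of the recursion~\eqref{eq:crommelin}, with load $\rho_L$. Therefore
\begin{multline}\label{eq:chain}
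\EX{f(N)} \geq Z_{n+1}(0) \geq \EX{Z_n(N_1)} \geq \cdots \\
\geq \EX{Z_0(N_{n+1})} = \EX{f(N_{n+1})}.
\end{multline}
Let $L \rightarrow \infty$, so that $\rho_L \uparrow \rho$, and then let $n \rightarrow \infty$. Monotone convergence yields~\eqref{eq:icx}.

With $q = (x-c)^{+}$, the function $q(q-1)\cdots(q-k+1)$ is nondecreasing and convex in the integer $x$. So~\eqref{eq:little} and~\eqref{eq:icx} give $\EX{W_{\text{D}}^k} \leq \EX{W^k}$. The binomial theorem and Jensen's inequality then give
\begin{equation}\nonumber
\EX{(W_{\text{D}} + 1/\mu)^k} \leq \EX{(W + 1/\mu)^k} \leq \EX{(W+S)^k}.
\end{equation}
Strictness for non-deterministic service is proved in Appendix~\ref{pf:strict}.
\end{IEEEproof}

By~\eqref{eq:little} and~\eqref{eq:sp1}, every stable FCFS M/G/$c$ queue obeys the explicit bound
\begin{equation}\nonumber
\EX{W} \geq \frac{1}{\lambda}\sum_{j \geq 1} \frac{e^{-j\rho}}{j} \sum_{l > jc} (l - jc)\frac{(j\rho)^l}{l!},
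\end{equation}
and no better bound in terms of $\lambda$, $\mu$, and $c$ is possible.

\section{In-Order Delivery}
\label{sec:inorder}
Average age depends on the correlation between a packet's waiting time and the gap that precedes it. A comparison of mean delays is therefore not enough. The next lemma expresses this correlation through another convex function of the queue length.
\begin{framed}
\begin{lemma}
\label{lem:age}
For the stable FCFS M/G/$c$ queue with in-order delivery,
\begin{align}
A^{\text{p}} &\geq \frac{1}{\mu} + \frac{1 + \EX{Q}}{\lambda}, \nonumber \\
A^{\text{ave}} &\geq \frac{1}{\mu} + \frac{1 + \EX{(Q-1)^{+}}}{\lambda}. \nonumber
\end{align}
Both are equalities if $c = 1$ or if service is deterministic.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We have $Y_i = t'_i - t_i \geq W_i + S_i$, with equality in the two stated cases. Since $A^{\text{p}} = 1/\lambda + \EX{Y_i}$, the first bound follows from~\eqref{eq:little}. From~\eqref{eq:ave},
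\begin{equation}\nonumber
A^{\text{ave}} \geq \frac{1}{\lambda} + \frac{1}{\mu} + \lambda\,\EX{X_i W_i}.
\end{equation}
Write $W_i = (V - X_i)^{+}$, where $V$ is the smallest workload just after packet $i-1$ joins. It is independent of $X_i$. Let $X$ and $X'$ be independent exponential variables of rate $\lambda$, independent of $V$ and $W$. Their sum has density $\lambda^2 x e^{-\lambda x}$, so
\begin{align}
\lambda\,\EX{X_i W_i} &= \EX{(V - X - X')^{+}} = \EX{(W - X')^{+}} \nonumber \\
&= \EX{W} - \frac{1 - \EX{e^{-\lambda W}}}{\lambda}. \nonumber
\end{align}
By the distributional Little's law, this equals $(\EX{Q} - \pr{Q > 0})/\lambda = \EX{(Q-1)^{+}}/\lambda$.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:inorder}
For the FCFS M/G/$c$ queue with in-order delivery, any $c \geq 1$, and $\lambda < c\mu$,
\begin{align}
A^{\text{ave}}_{\MD}(\lambda,\mu) &\leq A^{\text{ave}}_{\MG}(\lambda,\mu), \nonumber \\
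A^{\text{p}}_{\MD}(\lambda,\mu) &\leq A^{\text{p}}_{\MG}(\lambda,\mu), \nonumber
\end{align}
where $A^{\text{p}}$ is the per-packet peak age.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $f(x) = (x-c-1)^{+}$ and with $f(x) = (x-c)^{+}$, and use Lemma~\ref{lem:age}.
\end{IEEEproof}
The minimum average age is
\begin{equation}\label{eq:agemd}
A^{\text{ave}}_{\MD} = \frac{1}{\mu} + \frac{\EX{Q_{\text{D}}} + \pr{Q_{\text{D}} = 0}}{\lambda} \geq \frac{1}{\mu} + \frac{1}{\lambda},
\end{equation}
and can be computed from~\eqref{eq:sp1} and~\eqref{eq:sp2}. With one server, delivery is always in order. A heavy tail therefore cannot lower the average age of the FCFS M/G/1 queue at any load. This special case also follows from~\eqref{eq:ave} and the single server convexity mentioned in Section~\ref{sec:intro}.

\section{Direct Delivery}
\label{sec:direct}
Under direct delivery, a fresh packet can overtake a slow one. This is what makes deterministic service the worst choice for average age with infinitely many servers~\cite{tkm}. At low load, the same effect prevails with two.
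\begin{framed}
\begin{theorem}
\label{thm:direct}
Let $c \geq 2$, and fix a bounded service time $S$ with mean $1/\mu$. For the FCFS M/G/$c$ queue with direct delivery, as $\lambda \rightarrow 0$,
\begin{equation}\nonumber
A^{\text{ave}}_{\MG} \leq A^{\text{ave}}_{\MD} - \frac{\lambda}{2}\mathrm{Var}(S) + O(\lambda^2).
\end{equation}
If $S$ is not deterministic, then $A^{\text{ave}}_{\MG} < A^{\text{ave}}_{\MD}$ for all sufficiently small $\lambda$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $S \leq L$. Keeping only packets $i$ and $i+1$ in the definition of $Y_i$, we get
\begin{equation}\nonumber
Y_i \leq W_i + W_{i+1} + S_i - (S_i - S_{i+1} - X_{i+1})^{+}.
\end{equation}
The last two terms are independent of $X_i$. Both $W_i$ and $W_{i+1}$ are nonincreasing in $X_i$, which is independent of the other gaps and of the service times. Hence $\lambda\EX{X_i(W_i + W_{i+1})} \leq 2\EX{W}$. The density of $X_{i+1}$ is at least $\lambda e^{-\lambda L}$ on $[0,L]$, and $(S_i - S_{i+1})^{+}$ has second moment $\mathrm{Var}(S)$. Thus
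\begin{equation}\nonumber
\EX{(S_i - S_{i+1} - X_{i+1})^{+}} \geq \frac{\lambda}{2} e^{-\lambda L}\,\mathrm{Var}(S).
\end{equation}
Combining these with~\eqref{eq:ave} and~\eqref{eq:agemd},
\begin{equation}\nonumber
A^{\text{ave}}_{\MG} \leq A^{\text{ave}}_{\MD} - \frac{\lambda}{2} e^{-\lambda L}\,\mathrm{Var}(S) + 2\EX{W}.
\end{equation}
By monotonicity, $W_i$ is at most its value when every service time equals $L$, namely $\sup_{j \geq 0}\{jL - (t_i - t_{i-jc})\}$. Also,
\begin{equation}\nonumber
\pr{t_i - t_{i-jc} \leq jL} \leq \frac{(\lambda jL)^{jc}}{(jc)!} \leq \Big(\frac{e\lambda L}{c}\Big)^{jc}.
\end{equation}
So $\EX{W} \leq L\sum_{j \geq 1} j(e\lambda L/c)^{jc} = O(\lambda^c)$, which is $O(\lambda^2)$ as $c \geq 2$.
\end{IEEEproof}

\textbf{Age of Information vs Packet Delay:} Consider direct delivery. With one server, deterministic service minimizes both average age and mean delay. With infinitely many servers, the mean delay does not depend on the shape of the service time distribution. For $2 \leq c < \infty$ and sufficiently low load, the two metrics conflict. Theorem~\ref{thm:main} shows that only deterministic service minimizes the mean delay, and Theorem~\ref{thm:direct} shows that it does not minimize the average age. In this regime, \emph{no service time distribution minimizes both}.

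\section{Conclusion}
\label{sec:conclusion}
We proved that, among stable FCFS M/G/$c$ queues with given rates, the M/D/$c$ queue has the smallest number of packets in the increasing convex order, and is the only one with the smallest mean delay. Determinacy also minimizes average age and per-packet peak age when packets are delivered in order. When packets can overtake each other, it fails to minimize average age at low load, for every $c \geq 2$.

Our comparison is with deterministic service only. We do not know whether the mean delay of the M/G/$c$ queue is monotone in the convex order of the service time. We also leave open the parts of the conjecture in~\cite{ghdz} that depend on the service time variance, and the age-optimal distribution under direct delivery.

\begin{thebibliography}{99}

\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

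\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.

\bibitem{tkm} R.~Talak, S.~Karaman, and E.~Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.

\bibitem{inoue} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{tm} R.~Talak and E.~Modiano, ``Age-delay tradeoffs in queueing systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{kam} C.~Kam, S.~Kompella, G.~D. Nguyen, and A.~Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{bedewy} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

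\bibitem{ms} A.~M\"uller and D.~Stoyan, \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.

\bibitem{wolff} R.~W. Wolff, ``The effect of service time regularity on system performance,'' in \emph{Computer Performance}, K.~M. Chandy and M.~Reiser, Eds. North-Holland, 1977.

\bibitem{ross} S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, 1978.

\bibitem{burman} D.~Y. Burman and D.~R. Smith, ``A light-traffic theorem for multi-server queues,'' \emph{Math. Oper. Res.}, vol.~8, 1983.

\bibitem{koll} J.~K\"ollerstr\"om, ``Heavy traffic theory for queues with several servers. I,'' \emph{J. Appl. Probab.}, vol.~11, 1974.

\bibitem{daley} D.~J. Daley, ``Some results for the mean waiting-time and workload in GI/GI/$k$ queues,'' in \emph{Frontiers in Queueing}, J.~H. Dshalalow, Ed. CRC Press, 1997.

\bibitem{ghdz} V.~Gupta, M.~Harchol-Balter, J.~G. Dai, and B.~Zwart, ``On the inapproximability of M/G/$K$: Why two moments of job size distribution are not enough,'' \emph{Queueing Syst.}, vol.~64, 2010.

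\bibitem{go} V.~Gupta and T.~Osogami, ``On Markov--Krein characterization of the mean waiting time in M/G/$K$ and other queueing systems,'' \emph{Queueing Syst.}, vol.~68, 2011.

\bibitem{reed} J.~Reed, ``The G/GI/$N$ queue in the Halfin--Whitt regime,'' \emph{Ann. Appl. Probab.}, vol.~19, 2009.

\bibitem{lorentz} G.~G. Lorentz, ``An inequality for rearrangements,'' \emph{Amer. Math. Monthly}, vol.~60, 1953.

\bibitem{lp} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``On the theory of queues with many servers,'' \emph{Trans. Amer. Math. Soc.}, vol.~78, 1955.

\bibitem{loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.

\bibitem{hn} R.~Haji and G.~F. Newell, ``A relation between stationary queue and waiting time distributions,'' \emph{J. Appl. Probab.}, vol.~8, 1971.

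\bibitem{crommelin} C.~D. Crommelin, ``Delay probability formulae when the holding times are constant,'' \emph{Post Office Electr. Eng. J.}, vol.~25, 1932.

\bibitem{spitzer} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, 1956.

\bibitem{hm} L.~Huang and E.~Modiano, ``Optimizing age-of-information in a multi-class queueing system,'' in \emph{Proc. IEEE ISIT}, 2015.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:stages}}
\label{pf:stages}
Each part is proved by induction on $n$. If $\tilde{\cB} \leq \cB$ have equal size, we give their $i$th smallest points the same service time. Under this coupling, $\tilde{\cB} \oplus S \leq \cB \oplus S$.

\textbf{1. Monotonicity:} The case $n = 0$ holds because $f$ is nondecreasing. If $\tilde{\cD} \leq \cD$, then $\min(\cA, \tilde{\cD} + c) \leq \min(\cA, \cD + c)$, and both have the size of $\cA$. The coupling gives the induction step.

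\textbf{2. Finite Memory:} The case $n = 0$ is immediate. Suppose that $\tilde{\cA} - \cA = \tilde{\cD} - \cD = \kappa$ on $[v, T]$, where $v = T - (n+1)L$. The two counting functions of starts in~\eqref{eq:fixed} then also differ by $\kappa$ on $[v,T]$. So they have the same points in $(v, T]$, and we give these points the same service times. All starts in $[0,v]$ complete by $T - nL$, and all starts after $T$ complete after $T$. The new counting functions of completions therefore differ by $\kappa$ on $[T - nL, T]$, and the induction hypothesis applies.

\textbf{3. Increments:} For $n = 0$, both increments vanish unless $u \leq T < u'$. In that case
\begin{equation}\nonumber
\Delta_0^{u,u'}(\cA, \cC) = f(k+1) - f(k), \quad k = m - 1 - \cC(T).
\end{equation}
Replacing $\cC$ by $\tilde{\cC}$ can only increase $k$, and $f$ is convex.

Assume the claim for $n$, and let $u < u'$. Cut $[u,u')$ at the jumps of $\cA$, $\cC$, and $\tilde{\cC}$. The increments add over the pieces, and the hypotheses hold for each piece. We may thus assume that $\cA = \tilde{\cA}$, $\cC$, and $\tilde{\cC}$ are constant on $[u,u')$.

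Suppose first that $\cA(u) \leq \cC(u) + c$. Then $\min(\cA, \cC + e_u + c)$ and $\min(\cA, \cC + e_{u'} + c)$ both equal $\cA$ on $[u,u')$, and they agree elsewhere. So $\Delta_{n+1}^{u,u'}(\cA, \cC) = 0$, while $\Delta_{n+1}^{u,u'}(\tilde{\cA}, \tilde{\cC}) \geq 0$ by part 1.

Suppose next that $\cA(u) \geq \cC(u) + c + 1$. Then also $\tilde{\cA}(u) \geq \tilde{\cC}(u) + c + 1$. Define
\begin{equation}\nonumber
\cR = \min(\cA - e_u, \cC + c), \quad \tilde{\cR} = \min(\tilde{\cA} - e_u, \tilde{\cC} + c).
\end{equation}
The function $\cR$ is nonnegative, and is nondecreasing on $[0,u)$ and on $[u,\infty)$. For $v < u$,
\begin{equation}\nonumber
\cR(v) \leq \cC(v) + c \leq \cC(u) + c = \cR(u).
\end{equation}
So $\cR$ is a counting function, of size $m-1$. The same holds for $\tilde{\cR}$, and $\tilde{\cR} \leq \cR$.

On $[u,u')$ the minimum that defines $\cR$ is attained by $\cC + c$. Hence $\cR$ is unchanged if $e_u$ is replaced by $e_{u'}$. For both $w = u$ and $w = u'$, it follows that
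\begin{equation}\nonumber
\min(\cA, \cC + e_w + c) = \cR + e_w,
\end{equation}
and likewise with tildes. In other words, postponing the completion moves exactly one start from $u$ to $u'$, and leaves the other starts in place.

Give the moving start an independent service time $S'$. This does not change the law of the new completions, since the fresh service times are i.i.d. By~\eqref{eq:Phi},
\begin{align}
\Delta_{n+1}^{u,u'}(\cA, \cC) &= \EX{\Delta_n^{u+S',\,u'+S'}(\cA, \cR \oplus S)}, \nonumber \\
\Delta_{n+1}^{u,u'}(\tilde{\cA}, \tilde{\cC}) &= \EX{\Delta_n^{u+S',\,u'+S'}(\tilde{\cA}, \tilde{\cR} \oplus S)}. \nonumber
\end{align}
Under the coupling, $\tilde{\cR} \oplus S \leq \cR \oplus S$. Also $\tilde{\cA} = \cA$ on $[u + S', \infty)$. The induction hypothesis shows that the second expectation is at least the first.

\subsection{Strict Inequality in Theorem~\ref{thm:main}}
\label{pf:strict}
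Let $S$ be non-deterministic, and take $f(x) = (x-c)^{+}$. For the truncated service times of Section~\ref{sec:finish}, let
\begin{equation}\nonumber
\sigma = U_1(0) - \EX{Z_1(P)}.
\end{equation}
We show that $\sigma \geq \sigma_0$ for all large $L$ and all $T \geq 2L$, where $\sigma_0 > 0$ does not depend on $L$ or $T$.

This suffices. By~\eqref{eq:step}, $Z_2(M) = U_1(0)$ for $M \leq c$. So the step from $\EX{Z_2(N_{n-1})}$ to $\EX{Z_1(N_n)}$ in~\eqref{eq:chain} has a slack of at least
\begin{equation}\nonumber
\sigma\,\pr{N_{n-1} \leq c} \geq \sigma_0\,\pr{Q_{\text{D}} = 0}.
\end{equation}
Passing to the limit, $\EX{Q} \geq \EX{Q_{\text{D}}} + \sigma_0\pr{Q_{\text{D}} = 0}$. Since $\EX{Q_{\text{D}}}$ is finite,~\eqref{eq:little} and~\eqref{eq:sp2} give $\EX{W} > \EX{W_{\text{D}}}$.

\textbf{1. Constants:} Let $s_0$ be the essential infimum of $S$. Choose $\epsilon > 0$ such that $p = \pr{S > s_0 + 4\epsilon} > 0$, and note that $q = \pr{S \leq s_0 + \epsilon} > 0$. Choose $K > 0$ such that
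\begin{equation}\label{eq:K}
\EX{(\lambda S + \rho)\,\mathbb{I}_{\{S > K\}}} \leq \tfrac{1}{2}\,q p^{c}.
\end{equation}
Take $L > K + s_0 + 4\epsilon$. Truncation at $L$ changes neither $p$ nor $q$, and preserves~\eqref{eq:K}. From here on, $S$ is the truncated service time. Put $\tau = T - s_0 - 3\epsilon$.

The proof of Lemma~\ref{lem:freeze}, with $n = 1$ and $M = 0$, gives
\begin{equation}\label{eq:sigma}
\sigma = \lambda\int_0^1\!\!\int_0^T \EX{\Gamma}\,dt\,d\theta,
\end{equation}
where $\Gamma \geq 0$ is the slack in~\eqref{eq:key}:
\begin{equation}\nonumber
\Gamma = \psi(t, t+S) - \psi(t,t) - \psi(0, t+S) + \psi(0,t).
\end{equation}
For $0 \leq v \leq T$, the intensity $\nu_\theta$ satisfies
\begin{equation}\label{eq:mass}
\nu_\theta\{(t,d) : d > v\} \leq \lambda(T - v) + \rho.
\end{equation}

\textbf{2. An Event with Positive Slack:} Let $H$ be the event that $\eta_\theta$ has exactly $c$ pairs with $d > \tau - K$, and that each of them is generated in $(\tau, \tau + \epsilon)$ and completes after $T$. Pairs of this kind have $\nu_\theta$-measure at least $\theta\lambda\epsilon p$. By~\eqref{eq:mass},
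\begin{equation}\label{eq:H}
\pr{H} \geq e^{-\Lambda}\,\frac{(\theta\lambda\epsilon p)^c}{c!}, \quad \Lambda = \lambda(K + s_0 + 3\epsilon) + \rho.
\end{equation}
On $H$, let $a_1 < \cdots < a_c$ be the generation times of these $c$ pairs, and call all other pairs \emph{old}. Given $H$, the old pairs form a Poisson process with intensity $\nu_\theta$ restricted to $\{d \leq \tau - K\}$.

Take $t \in (\tau + \epsilon, \tau + 2\epsilon)$ and $S > s_0 + 4\epsilon$, so that $t + S > T$. On $H$, we read off from~\eqref{eq:fixed} the starts in the single stage that defines $\psi$.
\begin{itemize}
\item For $\psi(t,t)$, the starts after $\tau - K$ are $a_1, \ldots, a_c$ and $t$.
\item For $\psi(0,t)$, they are $a_1, \ldots, a_{c-1}$ and $t$.
\end{itemize}
In both cases, postponing the added completion to $t + S$ moves the start at $t$ beyond $T$, and changes no other start in $[0,T]$. This raises the cost by one exactly when the start at $t$ would have completed by $T$, and at least $c$ other starts complete after $T$.

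We have $T - t > s_0 + \epsilon$ and $T - a_i < s_0 + 3\epsilon$. Hence
\begin{equation}\nonumber
\psi(t, t+S) - \psi(t,t) \geq q p^{c}.
\end{equation}
In the second case, the cost rises only if some start in $[0, \tau - K]$ completes after $T$. Let $J$ be the number of such starts. Then
\begin{equation}\nonumber
\psi(0, t+S) - \psi(0,t) \leq \EX{J \mid \eta_\theta}.
\end{equation}

To bound $J$, let there be $m_0$ old pairs, with counting functions $\cA_{\text{o}} \geq \cD_{\text{o}}$. For $0 \leq v \leq \tau - K$, the number of starts in $(v, \tau - K]$ is
\begin{equation}\nonumber
m_0 + 1 - \min\big(\cA_{\text{o}}(v) + 1, \cD_{\text{o}}(v) + c\big) \leq m_0 - \cD_{\text{o}}(v).
\end{equation}
By~\eqref{eq:mass}, its mean given $H$ is at most $\lambda(T-v) + \rho$. The mean of $J$ is the mean number of starts in $(T - S', \tau - K]$, for an independent service time $S'$. This interval is empty unless $S' > K$. So~\eqref{eq:K} gives $\EX{J \mid H} \leq q p^c/2$.

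Therefore $\EX{\Gamma} \geq p\,\pr{H}\,q p^c/2$ for every $t \in (\tau + \epsilon, \tau + 2\epsilon)$. Substituting this and~\eqref{eq:H} in~\eqref{eq:sigma}, we obtain
\begin{equation}\nonumber
\sigma \geq \sigma_0 = \frac{q\,p^{c}\,(\lambda\epsilon p)^{c+1}}{2\,(c+1)!}\,e^{-\Lambda} > 0,
\end{equation}
which completes the proof.

\end{document}
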